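# SIGNS ARE ENOUGH: SHORT PROOFS OF SELECTION FAILURE AND REPAIR IN FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting the conditional flow matching (CFM) loss moves its minimizer, but cannot move it everywhere. Anonymous (2026) exhibited a class whose only correct generator is missed by every positive weight, and determined the least spectral contrast of a weight that selects a prescribed field. Does that formula need infinite-dimensional convex analysis? It does not. We prove it at full strength from the spectral theorem and Fatou's lemma. One extremal matrix gives the lower bound, its sign gives part of an optimal weight, and the remaining problem has smaller dimension. An optimal weight for $m$ parameters is therefore the identity minus a combination of at most $m$ matrix signs. We also prove the failure theorem by solving two scalar equations, which yields the best possible endpoint-error floor.

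## 1 Introduction

A loss weight decides which errors a restricted model will tolerate. In CFM (Lipman et al., 2023), that decision can exclude a correct generator. Anonymous (2026), called *the source* below, establishes this in its Theorem 1 and gives the general theory in its Theorem 2.

The source proves the general theorem by studying the set of all moments that bounded weights can produce. It shows that this set is compact using the weak-star topology, computes its support function, and applies convex separation. We instead read the weight off the equality case of the lower bound.

We give two proofs, keeping the source's theorem numbers:

1. **Failure, with the exact floor.** The counterexample's flow is diagonal, so its endpoint error has a closed form. This replaces the source's chain of volume and trace estimates and improves its constant from about $0.0473$ to the optimal $0.0848$ (Theorem 1).
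2. **Minimum contrast, by induction on dimension.** A short induction builds an optimal weight without weak topologies, separation, or a duality theorem (Theorem 2). The proof covers every information restriction, attainment, and the exclusion of unbounded weights.

The second proof is the main simplification. Neither uses a result of the source as an input. Its Theorems 3–4, on particular estimators, are not revisited.

**Contrast formulas and duality.** In state dimension one, Theorem 2 is a form of the gain–loss duality of Bernardo & Ledoit (2000), which Biagini & Pınar (2012, Theorem 2.6) prove on general probability spaces by Fenchel duality. The deterministic case is the angle threshold in the generalized Wielandt inequality (Lin & Sinnamon, 2012). For the conditional matrix statement we know of no earlier proof besides the source's. Appendix C credits the ideas used here.

## 2 Selection is one linear equation

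Let $X_0,Y\in\mathbb R^d$ have finite second moments, and let $T$ be uniform on $[0,1]$ and independent of them. Put

$$X_t=(1-t)X_0+tY,\qquad U=Y-X_0,\qquad Z=(T,X_T),\qquad u=\mathbb E[U\mid Z].$$

Consider fields $v_\theta=v_*+F\theta$, $\theta\in\mathbb R^m$, evaluated at $Z$. Assume that $F$ and $e=v_*-u$ are square integrable and that $\mathbb EF^TF\succ0$.

**Weights.** Fix a $\sigma$-field $\mathcal H\subseteq\sigma(Z)$. A *weight* is an $\mathcal H$-measurable, symmetric, positive-definite random matrix $W$. It is *admissible* if the risk $\mathbb E[(v_\theta-U)^TW(v_\theta-U)]$ is finite and the Gram matrix $\mathbb EF^TWF$ is finite and positive definite. Weights satisfying $m_0\mathrm I\preceq W\preceq M_0\mathrm I$ for constants $0<m_0\le M_0$ are admissible. The ratio $M_0/m_0$ is their *global contrast*.

**The normal equation.** We use the usual rule for conditional expectations: if $K$ is a $\mathcal G$-measurable matrix and both $\xi$ and $K\xi$ are integrable, then

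$$\mathbb E[K\xi\mid\mathcal G]=K\,\mathbb E[\xi\mid\mathcal G].\tag{1}$$

No bound on $K$ is needed, since (1) holds on each event $\{\|K\|\le n\}$ and these events cover the space.

For admissible $W$, the risk is a strictly convex quadratic with gradient $2\,\mathbb E[F^TW(v_\theta-U)]$. The integrand is integrable by Cauchy–Schwarz, so (1) replaces $U$ by $u$. The minimizer $\theta_W$ is thus the unique solution of

$$\mathbb E[F^TW(e+F\theta_W)]=0.\tag{2}$$

The weight *selects* $v_*$ if $\theta_W=0$, that is, if $\mathbb E[F^TWe]=0$.

## 3 Why the failure has an exact floor

The source's zero-tilt squeeze family has independent $N(0,\mathrm I_2)$ endpoints and

$$\begin{gathered}D=(1-t)^2+t^2,\qquad a=\frac{2t-1}{D},\qquad k=t+\tfrac12,\qquad C=(1-2t)\operatorname{diag}(1,-1),\\ v_\theta(t,x)=\big[C+\theta k\,(C-a\mathrm I)\big]x.\end{gathered}\tag{3}$$

Let $q_\theta$ be the time-one law of $\dot x=v_\theta(t,x)$ started from $N(0,\mathrm I_2)$. Write $\mathcal W_2$ for the quadratic Wasserstein distance, $b=1-\pi/4$, and $\varphi(x)=(\exp x-1)^2$.

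**Theorem 1 (Every positive weight misses the correct generator).** *In (3), $q_\theta=N(0,\mathrm I_2)$ only for $\theta=0$. Every admissible weight measurable from $(T,X_T)$ has $-2<\theta_W<-2/3$, and*

$$\mathcal W_2^2\big(q_{\theta_W},N(0,\mathrm I_2)\big)>\varphi\Big(\frac{2b}3+\frac19\Big)+\varphi\Big(\frac{2b}3-\frac19\Big)>2\varphi\Big(\frac{2b}3\Big)>0.\tag{4}$$

*The middle expression is the infimum of the error over admissible weights.*

The source's bound is $2\varphi(2b/3)$.

**The mechanism.** Here $F=ke$, so (2) can hold only if $1+\theta_Wk$ changes sign. The flow multiplies the two coordinates by $\exp\{-\theta(b\pm\frac16)\}$, and these factors give the error exactly. Appendix B contains the proof.

## 4 How signs build an optimal weight

For symmetric random matrices, identified when almost surely equal, write

$$\langle A,S\rangle=\mathbb E\operatorname{tr}(AS),\qquad \|S\|_1=\mathbb E\|S\|_*,$$

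where $\|S\|_*$ is the sum of the absolute eigenvalues. With $\operatorname{sym}M=(M+M^T)/2$, define

$$S_c=\mathbb E\big[\operatorname{sym}\{e(Fc)^T\}\mid\mathcal H\big],\qquad L=\{S_c:c\in\mathbb R^m\},\qquad \rho=\max_{S\in L,\ \|S\|_1=1}\langle \mathrm I,S\rangle.\tag{5}$$

Set $\rho=0$ if $L=\{0\}$. The maximum exists because $\dim L\le m$, and it lies in $[0,1]$. Since $\langle\mathrm I,S_c\rangle=c^T\mathbb EF^Te$, this is the source's $\rho_{\mathcal H}$.

**Theorem 2 (Least global contrast).** *If $\rho<1$, the global contrast of selecting weights has the attained minimum*

$$\kappa_*=\frac{1+\rho}{1-\rho}.\tag{6}$$

*If $\rho=1$, no weight with $F^TWe$ integrable satisfies $\mathbb E[F^TWe]=0$. In particular, no admissible weight selects $v_*$, whether bounded or not.*

**Why signs suffice.** Selection says that $W$ is orthogonal to $L$. Testing against a maximizer $S$ in (5) gives the lower bound. Equality suggests taking $W=\mathrm I-\rho\operatorname{sgn}S$ on the range of $S$, leaving only $\ker S$ to be filled in. Compressing $L$ to that kernel sends $S$ to zero, so the dimension drops and we can repeat. Appendix A contains the proof. The resulting weight is

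$$W=\mathrm I-\sum_{j=1}^{J}\rho_j\operatorname{sgn}S_j,\qquad J\le m,\qquad \rho=\rho_1\ge\dots\ge\rho_J>0,\tag{7}$$

where the $\rho_j$ are constants and the $S_j$ have mutually orthogonal ranges. The sum is empty if $\rho=0$.

## 5 Discussion

The source observes that the sign of one extremal matrix may leave some coordinates of the normal equation unsolved (its Appendix A.3). Formula (7) shows that at most $m$ signs solve all of them, and one suffices when the first maximizer is almost surely invertible. An optimal weight therefore needs at most $2m+1$ eigenvalue levels, however rich $\mathcal H$ is. This is a population statement, and estimating the signs from data is a separate problem.

## A Selecting weights from matrix signs

### A.1 The induction

Call a symmetric matrix $B$ a *contraction* if $-\mathrm I\preceq B\preceq\mathrm I$. For symmetric $S$, obtain $\operatorname{sgn}S$ by replacing each eigenvalue with its sign, with $\operatorname{sgn}0=0$. Then $P=\mathrm I-(\operatorname{sgn}S)^2$ projects onto $\ker S$. Both are Borel functions of $S$, since $\operatorname{sgn}S=\lim_nS(S^2+\mathrm I/n)^{-1/2}$. Every contraction satisfies

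$$\operatorname{tr}(BS)\le\|S\|_*,\qquad\text{with equality exactly when }B=\operatorname{sgn}S+PBP.\tag{8}$$

Indeed, in an orthonormal eigenbasis of $S$ we have $\operatorname{tr}(BS)=\sum_i\lambda_i\,x_i^TBx_i$ and $\|Bx_i\|\le1$. Equality means $Bx_i=(\operatorname{sgn}\lambda_i)x_i$ whenever $\lambda_i\ne0$, which for symmetric $B$ is the stated block form.

**Lemma 3.** *Let $L$ be a finite-dimensional space of integrable, $\mathcal H$-measurable, symmetric random matrices. Let $\ell$ be a linear functional on $(L,\|\cdot\|_1)$ of norm $\rho$. Then $\ell=\rho\langle A,\cdot\rangle$ on $L$ for some $\mathcal H$-measurable contraction $A$.*

*Proof.* Induct on $\dim L$. If $\ell=0$, and in particular if $L=\{0\}$, take $A=0$. Otherwise rescale to $\rho=1$, choose $S\in L$ with $\ell(S)=\|S\|_1=1$, and let $P$ project onto $\ker S$.

Fix $V\in L$ and put $B_n=\operatorname{sgn}(nS+V)$. Since $\langle B_n,S\rangle\le1$,

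$$\ell(V)=\ell(nS+V)-n\le\langle B_n,nS+V\rangle-n\le\langle B_n,V\rangle.$$

At each sample point, $\operatorname{tr}\{B_n(S+V/n)\}=\|S+V/n\|_*$. Every cluster point $B$ of the bounded sequence $(B_n)$ therefore has $\operatorname{tr}(BS)=\|S\|_*$, so $B=\operatorname{sgn}S+PBP$ by (8). Hence

$$\limsup_n\operatorname{tr}(B_nV)\le\operatorname{tr}\{(\operatorname{sgn}S)V\}+\|PVP\|_*.$$

As $|\operatorname{tr}(B_nV)|\le\|V\|_*$ is dominated, Fatou's lemma gives

$$\ell(V)-\langle\operatorname{sgn}S,V\rangle\le\|PVP\|_1.\tag{9}$$

Applying (9) to $\pm V$ shows that its left side depends only on $PVP$ and defines a functional of norm at most one on $\{PVP:V\in L\}$. This space has smaller dimension than $L$, because $PSP=0$. By induction, the left side equals $\langle A',PVP\rangle$ for an $\mathcal H$-measurable contraction $A'$. Take

$$A=\operatorname{sgn}S+PA'P.$$

It represents $\ell$, and it is a contraction because its two blocks act on orthogonal subspaces. ∎

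### A.2 Proof of Theorem 2

Whenever $F^TWe$ is integrable, (1) gives $c^T\mathbb E[F^TWe]=\langle W,S_c\rangle$. So $\mathbb E[F^TWe]=0$ exactly when $\langle W,\cdot\rangle$ vanishes on $L$. If $L=\{0\}$, then $W=\mathrm I$ selects with contrast one. Otherwise let $S$ attain (5). Its positive and negative parts satisfy $\mathbb E\operatorname{tr}S_\pm=(1\pm\rho)/2$.

*Exclusion.* If $\rho=1$, then $S$ is positive semidefinite almost surely and nonzero with positive probability. Thus $\langle W,S\rangle>0$ for every weight.

*Lower bound.* If $W$ selects and $m_0\mathrm I\preceq W\preceq M_0\mathrm I$, then

$$m_0\,\frac{1+\rho}2\le\langle W,S_+\rangle=\langle W,S_-\rangle\le M_0\,\frac{1-\rho}2.$$

*Attainment.* Let $\rho<1$. Apply Lemma 3 to $\ell=\langle\mathrm I,\cdot\rangle$, whose norm is $\rho$, and set $W=\mathrm I-\rho A$. Then $\langle W,\cdot\rangle=0$ on $L$ and $(1-\rho)\mathrm I\preceq W\preceq(1+\rho)\mathrm I$. ∎

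### A.3 The weight produced by the proof

This subsection derives (7) and is not needed for Theorem 2. Start from $W_0=P_0=\mathrm I$. While $\langle W_{j-1},\cdot\rangle$ is nonzero on $L$, let $V_j$ attain

$$\rho_j=\max\big\{\langle W_{j-1},V\rangle:V\in L,\ \|P_{j-1}VP_{j-1}\|_1=1\big\},$$

and set

$$S_j=P_{j-1}V_jP_{j-1},\qquad W_j=W_{j-1}-\rho_j\operatorname{sgn}S_j,\qquad P_j=P_{j-1}-(\operatorname{sgn}S_j)^2.$$

Inequality (9), applied on $P_{j-1}LP_{j-1}$, gives $|\langle W_j,V\rangle|\le\rho_j\|P_jVP_j\|_1$ for all $V\in L$. The next maximum therefore exists and is at most $\rho_j$. The dimension of $P_jLP_j$ falls at each step, so the process stops within $m$ steps at a selecting weight of the form (7).

## B Squeeze family: proof of Theorem 1

### B.1 The selected parameter

We have $\operatorname{Cov}(X_t)=D\mathrm I$ and $\operatorname{Cov}(U,X_t)=(2t-1)\mathrm I$. The centered Gaussian vector $U-aX_t$ is thus independent of $X_t$, and $u=ax$. Consequently $e=(C-a\mathrm I)x$ and $F=ke$, and (2) reads

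$$\mathbb E\big[(1+\theta_Wk)\,k\,e^TWe\big]=0.\tag{10}$$

The factor $k\,e^TWe$ is nonnegative, and it is not almost surely zero because the Gram is positive. Almost surely $\frac12<k<\frac32$, so $1+\theta k$ is positive for $\theta\ge-2/3$ and negative for $\theta\le-2$. Hence $-2<\theta_W<-2/3$.

### B.2 The endpoint error

Substituting $r=2t-1$ and dropping odd terms gives

$$\int_0^1(1-2t)\,dt=0,\qquad\int_0^1k(1-2t)\,dt=-\frac16,\qquad\int_0^1ka\,dt=\int_0^1\frac{r^2}{1+r^2}\,dr=b.$$

The diagonal flow (3) therefore multiplies the coordinates by $s_\pm=\exp\{-\theta(b\pm\frac16)\}$. Under any coupling with $N(0,\mathrm I_2)$, the two coordinates cost at least $(s_\pm-1)^2$, by the triangle inequality in $L^2$. The flow map attains both bounds, so

$$\mathcal W_2^2\big(q_\theta,N(0,\mathrm I_2)\big)=\varphi\big(-\theta(b+\tfrac16)\big)+\varphi\big(-\theta(b-\tfrac16)\big).\tag{11}$$

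This vanishes exactly at $\theta=0$. Moreover $b>1/6$, and $\varphi$ is strictly increasing and strictly convex on $[0,\infty)$. Monotonicity and $-\theta_W>2/3$ give the first inequality of (4). Convexity gives the second.

### B.3 Sharpness

The function $g(t)=\mathbb E\|e(t,X_t)\|^2$ is continuous, with $g(1)=4$. For $W=(1+T)^n\mathrm I$, equation (10) gives

$$\theta_W=-\frac{\int_0^1(1+t)^nkg\,dt}{\int_0^1(1+t)^nk^2g\,dt}\longrightarrow-\frac1{k(1)}=-\frac23,$$

since the normalized densities $(1+t)^n$ concentrate at $t=1$. By (11), the error tends to the middle expression in (4). ∎

## C Relation to the closest arguments

**What comes from the source.** The squeeze family and the two original statements are due to Anonymous (2026). So are the argument of Appendix B.1 and the observation that $\rho=1$ produces a semidefinite pairing. Our lower bound applies its one-parameter argument (its Appendix A.2) along an extremal direction. Its description of equality for one parameter suggests the first step of our induction. Table 1 lists what changes.

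**Table 1: Ingredients of the two sets of proofs.**

| Step | Source | This paper |
|---|---|---|
| Existence of an optimal weight | Weak-star compactness and closedness, support function, separation | Induction on dimension through (9) |
| Lower bound on contrast | The same convex-set description | One test matrix |
| Unbounded weights at $\rho=1$ | Truncation with dominated and monotone convergence | The same test matrix and (1) |
| Endpoint error | Liouville's formula, trace–determinant inequality, moment bound | Two scalar equations, solved exactly |

**What is classical.** The existence claim in Lemma 3 is not new. It follows from the Hahn–Banach theorem and the duality of $L^1$ with $L^\infty$, and is close to Theorem 1 of Strassen (1965). The direct proof keeps that work visible and yields (7). Fact (8) is the symmetric case of the subdifferential formula for the nuclear norm (Watson, 1992).

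Fixing a solution where an extremal function is nonzero and continuing on its zero set goes back to work on the Neyman–Pearson lemma (Dantzig & Wald, 1951) and on lexicographic extremal controls (Olech, 1966). Strict spectral approximation has a similar hierarchy of levels (Ziętak, 2017). Our contribution is to run this recursion on the kernels of random matrices, where it proves the contrast formula and constructs the weight in a single argument.
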